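# Adversarial Reinforcement Learning without Layers: Minimax Regret Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary picks a transition kernel and a loss function for each of $T$ episodes of length $K$. A learner with bandit feedback competes with the best history-dependent policy. With $S$ states and $A$ actions, the best known regret is $\widetilde O(\sqrt{(SA)^KT})$, due to Wang, Ji, Shi and Zou. Their model is layered, so the adversary may use a different kernel at every step. We determine how far this bound can be improved when each episode has a single kernel.

Fix $S,A$ and let $d=SA(S-1)$. We prove that the minimax regret is $K\min\{T,K^{d/4}\sqrt T\}$ up to polylogarithmic factors. For large $S$, the logarithms cannot be removed: when $T\ge K^{2d}$, the minimax regret is $(K\min\{K,\log T\})^{d/4}\sqrt T$ up to a factor $K^{O(SA)}$. To leading order in $S$, the degree in $K$ therefore doubles as $T\to\infty$. Under full information it does not change. The lower bound uses complex-valued transition kernels, which the adversary simulates with mixtures of real ones.

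## 1 Introduction

In episodic reinforcement learning (RL), a learner controls a Markov decision process (MDP) for $K$ steps and then starts again. In adversarial RL, the transitions and losses may change arbitrarily between episodes. The beginning of a trajectory then carries information about the current MDP, so the best fixed policy generally depends on the history.

Wang et al. (2026) study this benchmark. Their algorithm AD-FTRL has regret $\widetilde O(\sqrt{(SA)^KT})$, and they state a matching lower bound. They work with layered MDPs, which have a separate set of $S$ states for each step.

Every MDP can be unrolled into layers, so their upper bound applies to an ordinary MDP on $S$ states. However, an unrolled MDP has the same kernel in all layers, whereas a layered adversary chooses them separately. Lower bounds do not transfer back. This leaves a question:

> *If each episode is one MDP on $S$ states, how does the regret against history-dependent policies depend on the horizon?*

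We show that the dependence is polynomial and find the exact degree, up to logarithmic factors. We also show that a bound free of $\log T$ must have about twice that degree.

### 1.1 Challenges

An episode can identify a $d$-parameter kernel to precision about $K^{-1/2}$. This suggests a problem with $K^{d/2}$ contexts. The learner, however, controls which parameters it measures, and it receives feedback only along its own trajectory. Importance sampling over trajectories has exponential variance. Importance sampling over transition counts still loses a power of $K$.

The picture of $K^{d/2}$ contexts is also incomplete. Once $T$ is large, the adversary can hide information at a finer scale, in rapidly oscillating functions of the counts. The strength of such a signal normally depends exponentially on how often each state–action pair is visited. A lower bound must rule out an adaptive learner that reads the signal much more cheaply than the comparator can use it.

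### 1.2 Contributions

Write $\lambda=\min\{K,\log T\}$.

1. *The exact degree.* The minimax regret is $\widetilde\Theta(K^{1+d/4}\sqrt T)$ for $T\ge K^{d/2}$, and $\Theta(KT)$ for smaller $T$.
2. *A lower bound that grows with $\log T$.* For $T\ge K^{2d}$, every algorithm has regret $\Omega(K\lambda^{-3SA}(K\lambda)^{d/4}\sqrt T)$. We also prove the upper bound $O(K^{1+SA}(K\lambda)^{d/4}\sqrt T)$. With three more states, essentially the same lower bound holds for one fixed, known loss function.
3. *A separation from full information.* If each MDP is revealed after its episode, the minimax regret is $\Theta(K\min\{T,K^{d/4}\sqrt T\})$, with no logarithm.

### 1.3 Related Works

***Upper Bound Analysis.*** The regret bound of Jin et al. (2023) contains the total corruption of the kernels, which can be linear in $T$ here. The bounds of Wang et al. (2026) and Schlisselberg et al. (2026) are exponential in the number of adversarial steps. In our model every step is adversarial. Tamar et al. (2022) and Rimon et al. (2022) learn history-dependent policies from i.i.d. training MDPs to which the learner has full access. Their bounds are exponential in the horizon or make assumptions on the prior.

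Counts are the usual sufficient statistic in Bayes-adaptive MDPs (Duff, 2002). Our algorithm combines exponential weights (Auer et al., 2002), the least-squares estimator for linear bandits (Dani et al., 2007), and iterative outlier removal (Dunagan and Vempala, 2004).

***Lower Bound Analysis.*** The exponential lower bounds of Tian et al. (2021), Kwon et al. (2021) and Foster et al. (2022) use combination locks with new states at each step. For fixed $S$, these locks have bounded length. Letting the trajectory spell out the identity of the MDP is an idea of Tamar et al. (2022), also present in Wang et al. (2026). The count $K^{d/2}$ is familiar from universal coding (Krichevsky and Trofimov, 1981).

Necessary logarithmic factors are known in mixture estimation and empirical Bayes (Kim, 2014; Polyanskiy and Wu, 2021). Complex analysis gives lower bounds for population recovery (Polyanskiy et al., 2017). In those problems the learner does not control the sampling. Our signals are Wald's exponential martingales at imaginary arguments, tuned so that their modulus is the same under every policy.

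## 2 Preliminaries

The state set is $\mathcal S=\{1,\dots,S\}$ and the action set is $\mathcal A=\{1,\dots,A\}$, with $S,A,K\ge2$. A pair $x\in\mathcal X=\mathcal S\times\mathcal A$ is called a *row*. Before play, the adversary fixes kernels $P_t:\mathcal X\to\Delta(\mathcal S)$ and losses $\ell_t:\mathcal X\to[0,1]$ for $t\in[T]$.

Every episode starts at the same state $s^0$. A trajectory $\tau=(s^0,a^0,\dots,s^{K-1},a^{K-1})$ contains $n=K-1$ transitions. A policy maps each history $h^k=(s^0,a^0,\dots,s^k)$ to a distribution over actions. As in AD-FTRL, the learner chooses a policy $\pi_t$ before episode $t$. Afterwards it observes the trajectory and the losses on it.

Let $v(\tau)$ count the transitions of each type $(x,s')$, and let $m_x(\tau)=\sum_{s'}v_{x,s'}(\tau)$. The probability of $\tau$ is $\Pi_\pi(\tau)P^\tau$, where
$$
\Pi_\pi(\tau)=\prod_{k<K}\pi(a^k\mid h^k),\qquad P^\tau=\prod_{x,s'}P(s'\mid x)^{v_{x,s'}(\tau)} .
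$$
We use the same notation for histories. Let $V_t(\pi)$ be the expected total loss of $\pi$ in episode $t$. The minimax regret is
$$
\mathcal R(K,T)=\inf_{\rm Alg}\ \sup_{(P_t,\ell_t)_t}\ \max_\pi\ \mathbb E\sum_{t=1}^T\big(V_t(\pi_t)-V_t(\pi)\big).
$$

Throughout, $d=SA(S-1)$ and $\lambda=\min\{K,\log T\}$, and logarithms are natural. Positive constants $c,C,K_0$ depend only on $S$ and $A$, and $c,C$ may change between occurrences.

## 3 Warm-Up: Counts and Complex Kernels

***Lists of Outcomes.*** An episode can be generated by drawing a list of next states for each row in advance, and reading the next entry whenever that row is visited. For $m\in\mathbb N^{\mathcal X}$, let $\Omega_m=\prod_x\mathcal S^{m_x}$ be the set of such lists with lengths $m$. Put $|m|=\sum_x m_x$ and $P^\omega=\prod_{x,l}P(\omega_{x,l}\mid x)$. Write $\tau\prec\omega$ if, for each $x$, the successive outcomes of row $x$ in $\tau$ form a prefix of $\omega_x$.

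A *complex kernel* is an array $p(s'\mid x)\in\mathbb C$ whose rows sum to one. The products $p^\tau$ and $p^\omega$ are defined as before.

**Lemma 3.1.** *For every policy $\pi$ and every $m$:*

*(a) $\sum_{\tau\prec\omega}\Pi_\pi(\tau)\le1$ for each $\omega\in\Omega_m$.*

*(b) If $\nu(\cdot)=\sum_i\alpha_i\,p_i^{(\cdot)}$ for complex numbers $\alpha_i$ and complex kernels $p_i$, then*
$$\sum_{\tau:\,m(\tau)\le m}\Pi_\pi(\tau)|\nu(\tau)|\le\sum_{\omega\in\Omega_m}|\nu(\omega)|.$$

*(c) $\sum_\tau\Pi_\pi(\tau)|p^\tau|\le\max_x\|p(\cdot\mid x)\|_1^K$ for each complex kernel $p$.*

We also use the classical bound on the multinomial maximum-likelihood sum (Krichevsky and Trofimov, 1981), applied to each row. If all $m_x\ge1$, then
$$
\sum_{\omega\in\Omega_m}\max_PP^\omega\le C\prod_x m_x^{(S-1)/2},\tag{1}
$$
where the maximum is over real transition kernels.

***Importance Sampling over Counts.*** The probability and the loss of a trajectory depend on the MDP only through the counts and the last row. Merging trajectories that agree on these already removes the exponential variance.

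**Lemma 3.2.** *Against any finite class $\mathcal C$ of policies, some algorithm has regret at most $2K\sqrt{SA\,K^{SA}\,T\log|\mathcal C|}$.*

To obtain the exact degree, we must also remove the factor $K^{SA}$.

## 4 Local Least-Squares FTRL Algorithm

We group trajectories into cells according to their empirical kernels. Under any one MDP, only polylogarithmically many cells are likely, whatever the policy. Within each of them, the problem is close to a linear bandit of polylogarithmic dimension.

Set $\epsilon=1/(4T)$ and $\iota=\log(4SAKT)$. Let $Y\in[0,1]$ be the total loss of an episode divided by $K$.

**Lemma 4.1 (Local Linearity).** *There are a map $j(\tau)\in[J]$, features $\phi_j(\pi)\in[0,1]^r$, and numbers $\kappa,\Theta\ge1$ with*
$$
J\le CK^{d/2},\qquad \kappa\le C\iota^{S^2A},\qquad r\le C\iota^{2S^2A},\qquad\log\Theta\le C\iota^3,
$$
*for which the following holds. For each $(P,\ell)$ there are a set $\mathcal J$ of at most $\kappa$ cells and vectors $\vartheta_j$ with $\|\vartheta_j\|_1\le\Theta$ such that, for all $\pi$:*

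*(i) $\Pr_{P,\pi}(j(\tau)\notin\mathcal J)\le\epsilon$.*

*(ii) For $j\in\mathcal J$, the quantity $y_j(\pi)=\mathbb E_{P,\pi}[Y\mathbb I\{j(\tau)=j\}]$ is within $2\epsilon$ of $\langle\phi_j(\pi),\vartheta_j\rangle$.*

Partition $[0,1]^{Jr}$ into cubes of side $\epsilon/\Theta$. Form a class $\mathcal C$ by choosing one policy for each cube that contains a vector $(\phi_j(\pi))_{j\le J}$. Add a policy if necessary so that $|\mathcal C|\ge2$.

**Algorithm 1.** Set $\eta=\sqrt{\log|\mathcal C|/T}$ and $\beta=\epsilon^2/\Theta^2$. In episode $t$:

1. Let $w_t(\pi)\propto\exp(-\eta\sum_{t'<t}\widehat y_{t'}(\pi))$ on $\mathcal C$.
2. For each cell $j$, start from $U_j=\mathcal C$ and maintain
$$\Sigma_j=\beta I+\sum_{\pi\in U_j}w_t(\pi)\phi_j(\pi)\phi_j(\pi)^\top.$$
While some $\pi\in U_j$ has $\phi_j(\pi)^\top\Sigma_j^{-1}\phi_j(\pi)>1/\eta$, remove one such $\pi$ and update $\Sigma_j$.
3. Play $\pi_t\sim w_t$. Observe $Y_t$ and the cell $j=j(\tau_t)$.
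4. Set $\widehat y_t(\pi)=\mathbb I\{\pi,\pi_t\in U_j\}\,\phi_j(\pi)^\top\Sigma_j^{-1}\phi_j(\pi_t)\,Y_t$.

**Remark 1.** The usual way to bound least-squares estimates is forced exploration, whose cost would be summed over all $J$ cells. Step 2 instead assigns loss zero to the removed policies. We pay for this optimism only in the $\kappa$ likely cells.

## 5 Theoretical Results: Minimax Regret without Layers

**Theorem 5.1 (Upper Bounds).**

*(a) For all $T\ge1$, Algorithm 1 has regret at most $CK^{1+d/4}\sqrt T\,(\log KT)^{5S^2A}$.*

*(b) For $T\ge K$, we have $\mathcal R(K,T)\le CK^{1+SA}(K\lambda)^{d/4}\sqrt T$.*

**Theorem 5.2 (Lower Bounds).** *Let $K\ge K_0$.*

*(a) For all $T\ge1$, we have $\mathcal R(K,T)\ge cK\min\{T,K^{d/4}\sqrt T\}$. This holds even if $(P_t,\ell_t)$ is revealed after each episode.*

*(b) For $T\ge K^{2d}$, we have $\mathcal R(K,T)\ge cK\lambda^{-3SA}(K\lambda)^{d/4}\sqrt T$.*

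For $K^{d/2}\le T\le\exp(K^{o(1)})$, parts (a) give $\mathcal R(K,T)=K^{1+d/4+o(1)}\sqrt T$. For $T=\lceil\exp(K^\alpha)\rceil$ with fixed $\alpha>0$ and large $K$, parts (b) give
$$
cK^{-3SA}\le\frac{\mathcal R(K,T)}{K^{1+(1+\min\{\alpha,1\})d/4}\sqrt T}\le CK^{SA}.
$$

Theorem 5.2(b) improves on 5.2(a) when $S\ge14$. It shows that the exponent of the logarithm in Theorem 5.1(a) cannot be below $d/4-3SA$, so its order $S^2A$ is correct for large $S$. The next result shows that this effect is caused by bandit feedback.

**Proposition 5.3.** *If $(P_t,\ell_t)$ is revealed after each episode and $K\ge K_0$, the minimax regret is $\Theta(K\min\{T,K^{d/4}\sqrt T\})$.*

The instances for Theorem 5.2 use the convention that policies do not read losses during an episode. Three extra states remove the need for it.

**Corollary 5.4.** *With $S+3$ states and one fixed, known loss function, both bounds of Theorem 5.2 hold with the same $d=SA(S-1)$, and with $\lambda^{-4SA}$ in place of $\lambda^{-3SA}$.*

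## 6 Proof Sketch of Minimax Lower Bound

The complete proof is in Appendix B. Each episode has a hidden sign $\sigma$, which determines whether action 1 is good or bad. It also has a base kernel $Q$, drawn from about $K^{d/2}$ kernels that can be told apart in half an episode. Giving $\sigma$ an unknown bias for each $Q$ proves part (a).

For part (b), we want many independent signals for each $Q$. We construct complex kernels $p$ satisfying
$$|p(s'\mid x)|=\rho\,Q(s'\mid x),$$
with *the same* $\rho$ in every row. The ratio $\rho^{-n}p^\tau/Q^\tau$ then has modulus one on every trajectory, so no policy can amplify it. If $\rho^K=e^{O(\lambda)}$, there are about $\lambda^{SA(S-2)/2}$ such ratios with well-separated frequencies. We make the conditional mean of $\sigma$ a random combination of them.

Two issues remain. First, the adversary must use real kernels. Polynomial extrapolation simulates $p$ by a complex measure on real kernels, and the phase of this measure is absorbed into the law of $\sigma$. This step limits $\lambda$ to order $\min\{K,\log T\}$.

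Second, a learner can make different frequencies correlated by avoiding some rows. It then also loses the ability to identify $Q$. We bound its gain in two ways, one for each effect. The dependence on the visit counts cancels in the product of the two bounds.

## 7 Conclusion

When each episode has one kernel, the factor $(SA)^{K/2}$ in the regret can be replaced by $K^{1+SA(S-1)/4}$ times logarithms, and by no smaller power of $K$. Without logarithms in $T$, the optimal degree is $S^2A/2\pm O(SA)$. We have not determined this $O(SA)$ term or the dependence of the constants on $S$ and $A$. Our algorithms are not computationally efficient.

## A Upper Bound Analysis

We use the standard inequality for exponential weights. If $\eta\widehat y_t\ge-1$ always, then for every $\pi\in\mathcal C$,
$$
\sum_t\big(\langle w_t,\widehat y_t\rangle-\widehat y_t(\pi)\big)\le\frac{\log|\mathcal C|}\eta+\eta\sum_t\langle w_t,\widehat y_t^{\,2}\rangle.\tag{2}
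$$

### A.1 Proof of Theorem 5.1(a)

By Lemma 4.1, two policies in the same cube have values within $6\kappa\epsilon K$ in every MDP. Restricting the comparator to $\mathcal C$ therefore costs at most $2\kappa K$ in total. Moreover,
$$\log|\mathcal C|\le Jr\log(1+\Theta/\epsilon)\le CK^{d/2}\iota^{2S^2A+3}.$$

If $\eta>1$, the regret is at most $KT\le K\sqrt{T\log|\mathcal C|}$ and we are done. Assume $\eta\le1$, and note that $\epsilon\le\eta^2$. Fix an episode, condition on the past, and drop the index $t$. Step 2 and Cauchy–Schwarz give
$$|\phi_j(\pi)^\top\Sigma_j^{-1}\phi_j(\pi')|\le1/\eta\qquad(\pi,\pi'\in U_j).$$
Hence $|\widehat y|\le1/\eta$.

**Removed mass.** By the matrix determinant lemma, removing $\pi$ multiplies $\det\Sigma_j$ by
$$1-w(\pi)\phi_j(\pi)^\top\Sigma_j^{-1}\phi_j(\pi)\le e^{-w(\pi)/\eta}.$$
Initially the trace is at most $r(1+\beta)$, so the determinant is at most $(1+\beta)^r$. It never falls below $\beta^r$. Thus
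$$w(\mathcal C\setminus U_j)\le\eta r\log(1+1/\beta).\tag{3}$$

**Bias.** For $j\in\mathcal J$ and $\pi\in U_j$, cell $j$ contributes
$$\sum_{\pi'\in U_j}w(\pi')\,\phi_j(\pi)^\top\Sigma_j^{-1}\phi_j(\pi')\,y_j(\pi')$$
to $\mathbb E\widehat y(\pi)$. By Lemma 4.1(ii), this is within $2\epsilon/\eta$ of
$$\langle\phi_j(\pi),\vartheta_j\rangle-\beta\phi_j(\pi)^\top\Sigma_j^{-1}\vartheta_j.$$
The last term has absolute value at most $\Theta\sqrt{\beta/\eta}\le\epsilon/\eta$. So the contribution is within $5\eta$ of $y_j(\pi)$.

All cells outside $\mathcal J$ together contribute at most $\epsilon/\eta\le\eta$ in absolute value. Therefore
$$\Big|\mathbb E\widehat y(\pi)-\sum_{j\in\mathcal J}\mathbb I\{\pi\in U_j\}y_j(\pi)\Big|\le6\kappa\eta.$$
Since $0\le y_j\le1$ and $\sum_jy_j=V/K$, this and (3) give
$$
\mathbb E\widehat y(\pi)\le \frac{V(\pi)}K+6\kappa\eta,\qquad
\frac{\langle w,V\rangle}K\le\mathbb E\langle w,\widehat y\rangle+7\kappa\eta+\kappa\eta r\log(1+1/\beta).
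$$

**Variance.** If the observed cell is $j$, then
$$\langle w,\widehat y^{\,2}\rangle\le\mathbb I\{\pi_t\in U_j\}\,\phi_j(\pi_t)^\top\Sigma_j^{-1}\phi_j(\pi_t).$$
For each fixed $j$, the right side is at most $1/\eta$ and has mean at most $r$. Hence $\mathbb E\langle w,\widehat y^{\,2}\rangle\le\kappa r+\epsilon/\eta\le2\kappa r$.

Substituting in (2), the regret is at most
$$K\sqrt{T\log|\mathcal C|}\;\kappa r\big(16+\log(1+1/\beta)\big)+2\kappa K.$$
This is at most $CK^{1+d/4}\sqrt T\,\iota^{4S^2A+5}$. Since $S^2A\ge8$, the claim follows. ∎

### A.2 Proof of Theorem 5.1(b)

By Lemma 3.2, it suffices to find a class with $\log|\mathcal C|\le CK^{SA}(K\lambda)^{d/2}$ whose best policy has total loss within $CK$ of the optimum.

**Case $\log T\ge K$.** We have
$$\sum_tV_t(\pi)=\sum_k\sum_{h^k,a}\Pi_\pi(h^k)\pi(a\mid h^k)\sum_tP_t^{h^k}\ell_t(s^k,a).$$
The counts of $h^k$ determine $k$, $s^k$ and the innermost sum. By backward induction, some optimal policy is a deterministic function of the counts. The class of such policies has $\log|\mathcal C|\le K^{S^2A}\log A=K^{SA}K^d\log A$.

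**Case $\log T<K$.** Parametrize each row by $S-1$ angles:
$$P(l\mid x)=\sin^2\alpha_{x,l}\prod_{l'<l}\cos^2\alpha_{x,l'}\quad(l<S),\qquad P(S\mid x)=\prod_{l'<S}\cos^2\alpha_{x,l'}.$$
Let $F_{\pi,x}(\alpha)$ be the expected fraction of steps spent in row $x$. It is a trigonometric polynomial of degree at most $2K$ in each of the $d$ angles.

Give one angle an imaginary part $y$. Then $|\cos|^2+|\sin|^2=\cosh2y\le e^{2y^2}$ for that angle, so every row has $\ell_1$ norm at most $e^{2y^2}$. Lemma 3.1(c) gives $|F_{\pi,x}|\le e^{2Ky^2}$.

For a frequency $f\in\mathbb Z^d$, shift the contour in the coordinate where $|f_i|$ is largest, by $|y|=\|f\|_\infty/(4K)$. This gives
$$|\widehat F_{\pi,x}(f)|\le\exp\big(-\|f\|_\infty^2/(8K)\big).$$
There are at most $(4K+1)^d$ nonzero coefficients, and $T\ge K$. Discarding those with $\|f\|_\infty>C\sqrt{K\lambda}$ therefore changes $F_{\pi,x}$ by at most $1/T$.

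Round the remaining $O((K\lambda)^{d/2})$ coefficients, for all $x$, to precision $T^{-1}(4K+1)^{-d}$. Keep one policy for each rounded vector that occurs. This class approximates every policy within $CK/T$ in every MDP. It has $\log|\mathcal C|\le C(K\lambda)^{d/2}\lambda$, and $\lambda\le K$. ∎

### A.3 Proof of Proposition 5.3

The lower bound is Theorem 5.2(a), and the upper bound $KT$ is trivial.

Rakhlin et al. (2015) prove that the full-information minimax regret is at most twice the sequential Rademacher complexity. For the finite class of deterministic policies, which contains an optimal comparator, this complexity is $\sup\mathbb E\max_\pi\sum_t\sigma_tV_t(\pi)$. Here the $\sigma_t$ are independent fair signs. The supremum is over sequences in which $(P_t,\ell_t)$ is a function of $\sigma_1,\dots,\sigma_{t-1}$.

Apply Lemma 3.1(b) with $m=(K,\dots,K)$. The expectation is at most
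$$
K\sum_x\sum_{\omega\in\Omega_m}\mathbb E\Big|\sum_t\sigma_t\ell_t(x)P_t^\omega\Big|
\le KSA\sum_\omega\Big(\max_PP^\omega\cdot\sum_t\mathbb EP_t^\omega\Big)^{1/2},
$$
by orthogonality of martingale differences. Cauchy–Schwarz and (1) bound this by $CK^{1+d/4}\sqrt T$. ∎

## B Lower Bound Analysis

We prove both parts together. For part (a), set $Z=1$. For part (b), set $Z=\max\{1,\lfloor\sqrt\lambda/(320S)\rfloor\}$. Put
$$L=Z^2,\qquad\delta=\frac{Z-1}{\sqrt K},\qquad\rho=(1-\delta^2)^{-1/2}.$$
Then $L\le K$, $\delta\le1/(320S)$, $\rho^2\le1+2\delta^2$ and $\log\rho\le L/K$. In part (b), $c\lambda\le L\le\lambda$.

### B.1 Hard MDPs Design

**Base kernels.** Let $\Delta=C_0/\sqrt K$, where $C_0^2=32SA\log(16d)$. Let $\mathcal Q$ consist of the kernels such that, for all $x$ and all $l<S$, the number $Q(l\mid x)-1/S$ is a multiple of $\Delta$ in $[0,1/(2S^2)]$. All entries of these kernels are at least $1/(2S)$. Their number $N_1$ satisfies $cK^{d/2}\le N_1\le K^{d/2}$.

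**Complex kernels.** Fix $Q\in\mathcal Q$ and a row $q=Q(\cdot\mid x)$. For real phases $\theta_l$,
$$
\Big|\sum_lq_le^{\mathrm i\theta_l}\Big|^2=1-4\sum_{l<l'}q_lq_{l'}\sin^2\frac{\theta_l-\theta_{l'}}2.\tag{4}
$$

Given $z_{x,3},\dots,z_{x,S}\in\{0,\dots,Z-1\}$, set $\theta_1=0$ and $\theta_l=z_{x,l}/\sqrt K$ for $l\ge3$. At $\theta_2=0$, expression (4) is at least $1-\delta^2$. At $\theta_2=\pi$, it is at most $1-S^{-2}\le1-\delta^2$. Choose the least $\theta_2\ge0$ at which it equals $1-\delta^2$, and define
$$p_{Q,z}(l\mid x)=\frac{q_le^{\mathrm i\theta_l}}{\sum_{l'}q_{l'}e^{\mathrm i\theta_{l'}}}.$$

Doing this in every row gives $N_2=Z^{SA(S-2)}\le K^{d/2}$ complex kernels for each $Q$. They satisfy
$$|p_{Q,z}(l\mid x)|=\rho\,Q(l\mid x).\tag{5}$$
Put $N=N_1N_2$. For $\zeta\in\mathbb C$, let $P_{Q,z,\zeta}=\operatorname{Re}p_{Q,z}+\zeta\operatorname{Im}p_{Q,z}$. Its rows sum to one, and $P_{Q,z,\mathrm i}=p_{Q,z}$.

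**Lemma B.1 (Simulation).** *For real $|\zeta|\le80$, $P_{Q,z,\zeta}$ is a transition kernel. There is a complex measure $\mu$ on $[-80,80]$, with total variation $1\le\|\mu\|\le T^{1/8}$, such that for all $Q,z,\pi$,*
$$\sum_\tau\Pi_\pi(\tau)\Big|\int P_{Q,z,\zeta}^\tau\,d\mu(\zeta)-p_{Q,z}^\tau\Big|\le T^{-3}.$$
*If $Z=1$, we may take $\|\mu\|=1$, with error zero.*

**The adversary.** Let $\gamma>0$, to be chosen later, satisfy
$$\gamma\sqrt{N_2}\,\|\mu\|\le1/6.\tag{6}$$
Draw $b_{Q,z}\in\{\pm1\pm\mathrm i\}$ uniformly and independently. Thus $b$ consists of $2N$ independent signs. Given $b$, generate the episodes independently. In each, draw $Q$ uniformly and toss a fair coin.

- On heads, use the kernel $Q$ and a fair sign $\sigma$.
- On tails, draw $z$ uniformly and $\zeta\sim|\mu|/\|\mu\|$. Use the kernel $P_{Q,z,\zeta}$ and a sign $\sigma$ with mean
$$2\gamma\sqrt{N_2}\,\rho^{-n}\|\mu\|\operatorname{Re}\Big(b_{Q,z}\frac{d\mu}{d|\mu|}(\zeta)\Big).$$
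By (6), this mean lies in $[-1,1]$.

The loss is $\ell(s,a)=(1-\sigma\chi(a))/2$, where $\chi(1)=1$ and $\chi(a)=-1$ for $a\ne1$. The total loss of an episode is $(K-\sigma g(\tau))/2$, where $g(\tau)=\sum_k\chi(a^k)$. We call $\sigma g(\tau)$ the *gain*.

All draws can be made before play, so the expected regret against this adversary is a lower bound on $\mathcal R(K,T)$. After each episode we give the learner $(Q,\tau,\sigma)$. This includes the bandit feedback. When $Z=1$, it reveals the whole MDP.

### B.2 Episode-History Analysis

Given $b$ and a policy $\pi$, the probability of $(Q,\tau,\sigma)$ is
$$\frac{\Pi_\pi(\tau)}{2N_1}\big(G_Q(\tau)+\sigma H_{b,Q}(\tau)\big).$$
Here $G_Q(\tau)\ge Q^\tau/2$ does not depend on $b$, and
$$H_{b,Q}(\tau)=\frac{\gamma\rho^{-n}}{\sqrt{N_2}}\operatorname{Re}\sum_zb_{Q,z}\int P_{Q,z,\zeta}^\tau\,d\mu(\zeta).$$

Define $\widetilde H_{b,Q}$ by replacing each integral with $p_{Q,z}^\tau$. By (5) and (6),
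$$|\widetilde H_{b,Q}(\tau)|\le\gamma\sqrt{2N_2}\,Q^\tau\le G_Q(\tau)/2.$$
Using $\widetilde H$ in place of $H$ therefore defines a probability law, which we call the *ideal experiment*.

By Lemma B.1, the two laws of an episode differ by at most $\gamma\sqrt{N_2}\,T^{-3}$ in total variation, for every $b$ and $\pi$. They coincide if $Z=1$. In the ideal experiment, any function $g$ of the trajectory satisfies
$$
\mathbb E_{b,\pi}[\sigma g(\tau)]=\sum_\tau\Pi_\pi(\tau)g(\tau)\operatorname{Re}\nu_b(\tau),\qquad
\nu_b(\cdot)=\frac{\gamma\rho^{-n}}{N_1\sqrt{N_2}}\sum_{Q,z}b_{Q,z}\,p_{Q,z}^{(\cdot)}.\tag{7}
$$

### B.3 Regret Analysis

**Lemma B.2 (The Learner's Gain).** *Consider any algorithm in the ideal experiment and any $t\le T$. Let $g$ be a function of the trajectory with $|g|\le K$, possibly chosen by the algorithm before episode $t$. Then*
$$\mathbb E[\sigma_tg(\tau_t)]\le C_1KL^{SA}\gamma\,(T\gamma^2/N)^{1/4}.$$

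*Proof.* Let $\mathcal F$ contain the learner's information and randomness before episode $t$. Put $\bar b=\mathbb E[b\mid\mathcal F]$.

**Step 1: the posterior mean is small.** Flipping one of the $2N$ signs changes $\widetilde H_{b,Q}(\tau)$ for only one $Q$. By (5), the change is at most $2\gamma Q^\tau/\sqrt{N_2}$.

Two signs with means $h,h'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(h-h')^2$. Under any policy, the divergence for one episode is therefore at most
$$\frac1{N_1}\sum_\tau\Pi_\pi(\tau)\,\frac43\cdot\frac{4\gamma^2(Q^\tau)^2}{N_2\,G_Q(\tau)}\le\frac{11\gamma^2}N.$$

Let $\xi$ be one of the signs. Pinsker's inequality, independence of the signs, and convexity and the chain rule for KL give
$$\mathbb E\big[\mathbb E[\xi\mid\mathcal F]^2\big]\le2I(\xi;\mathcal F)\le2I(\xi;\mathcal F\mid\text{other signs})\le22T\gamma^2/N.$$
Hence $\mathbb E\|\bar b\|_2^2\le44T\gamma^2$.

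**Step 2: reduction to fixed visit counts.** Let $e=\lceil K/L\rceil$. Round each $m_x(\tau)$ up to $m_x=e(\lfloor m_x(\tau)/e\rfloor+1)$. The set $\mathcal M$ of vectors obtained from all trajectories has at most $L^{SA}$ elements. Each satisfies $1\le m_x\le2K$ and $|m|\le n+SAe$, so $\rho^{|m|-n}\le C$.

By (7), linearity in $b$, and Lemma 3.1(b),
$$\mathbb E[\sigma_tg(\tau_t)]\le K\sum_{m\in\mathcal M}E_m,\qquad E_m=\mathbb E\sum_{\omega\in\Omega_m}|\nu_{\bar b}(\omega)|.$$
Fix $m\in\mathcal M$ and put $u=\prod_x(m_x/K)^{(S-1)/4}$.

**Step 3: few visits hide the base kernel.** Jensen's inequality, independence of the $b_{Q,z}$, and (5) give
$$E_m\le\sum_\omega\mathbb E|\nu_b(\omega)|\le\frac{C\gamma}{N_1}\sum_\omega\Big(\sum_Q(Q^\omega)^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the last sum is at most $(N_1\sum_\omega\max_QQ^\omega)^{1/2}$. Using (1) and $N_1\ge cK^{d/2}$,
$$E_m\le C\gamma u.\tag{8}$$

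**Step 4: many visits separate the frequencies.** Fix $Q$ and put $\psi_z(\omega)=\rho^{-|m|}p_{Q,z}^\omega/Q^\omega$. Under $Q$, the entries of $\omega$ are independent. Apply (4) to the difference of two phase vectors, keeping only the pairs $(1,l)$ with $l\ge3$. This gives
$$\big|\mathbb E_Q[\psi_z\overline{\psi_{z'}}]\big|\le\prod_x\exp\Big(-\frac{c\,m_x\|z_x-z'_x\|_2^2}K\Big).$$

The sum over $z'$ is at most $\prod_x(1+C\sqrt{K/m_x})^{S-2}$. This is at most $Cu^{-2}$, because $m_x\le2K$. So the Gram matrix of the $\psi_z$ has operator norm at most $Cu^{-2}$, and
$$\mathbb E_Q\Big|\sum_z\bar b_{Q,z}\psi_z\Big|\le\frac Cu\,\|\bar b_{Q,\cdot}\|_2.$$
Sum over $Q$, and use Cauchy–Schwarz and Step 1:
$$E_m\le\frac{C\gamma}{u\sqrt N}\,\mathbb E\|\bar b\|_2\le\frac{C\gamma}u\Big(\frac{T\gamma^2}N\Big)^{1/2}.\tag{9}$$

The geometric mean of (8) and (9) gives $E_m\le C\gamma(T\gamma^2/N)^{1/4}$. Summing over $\mathcal M$ finishes the proof. ∎

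**Lemma B.3 (The Comparator's Gain).** *There are policies $\pi_b$ whose expected gain in the ideal experiment, averaged over $b$, is at least $c_1K\gamma/L$.*

*Proof.* Let $k_0=K-\lceil K/(2L)\rceil$, so that $\lfloor K/2\rfloor\le k_0\le n$. The policy $\pi_b$ acts uniformly at random until it has observed $h=h^{k_0}$. It then repeats an action $a$ with $\chi(a)=\operatorname{sign}\operatorname{Re}\nu_b(h)$, breaking ties arbitrarily.

Complex kernels have row sums one, so in (7) we can sum out everything after $h$. The first $k_0$ actions do not depend on $b$, and their contribution averages to zero. The remaining actions contribute
$$(K-k_0)\sum_hA^{-k_0}\,\mathbb E_b|\operatorname{Re}\nu_b(h)|.$$

A weighted sum of independent fair signs has expected absolute value at least $1/\sqrt3$ times its standard deviation. Also $\rho^{k_0-n}\ge\exp(-1/2)$. By (5), the contribution is at least
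$$c(K-k_0)\gamma\cdot\frac1{N_1}\sum_hA^{-k_0}\max_QQ^h.\tag{10}$$
The last factor is the optimal probability of identifying a uniformly random $Q$ from $h$. We show that it is at least $3/4$.

At each of steps $1,\dots,k_0-1$, a given row is visited with conditional probability at least $1/(2SA)$. For $K\ge K_0$, a Chernoff bound shows that every row is visited at least $m_0=\lceil K/(16SA)\rceil$ times, with probability at least $7/8$.

Estimate each of the $d$ free entries from the first $m_0$ outcomes in the list of its row. By Hoeffding's inequality, all errors are below $\Delta/2$ except with probability at most $2d\exp(-m_0\Delta^2/2)\le1/8$. On these two events, rounding recovers $Q$. Since $K-k_0\ge K/(2L)$, the lemma follows. ∎

### B.4 Proof of Theorem 5.2

Set $c_2=\min\{1/6,(c_1/(2C_1))^2\}$ and
$$\gamma=c_2L^{-2SA-2}\min\{1,\sqrt{N/T}\}.$$

If $Z=1$, condition (6) is immediate. Otherwise $T\ge K^{2d}$, so $NN_2\le K^{3d/2}\le T^{3/4}$. Then
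$$\gamma\sqrt{N_2}\|\mu\|\le c_2\sqrt{NN_2/T}\,T^{1/8}\le c_2,$$
and (6) holds again.

Lemma B.2 now bounds the learner's gain per episode by $c_1K\gamma/(2L)$. By Lemma B.3, its expected regret against $\pi_b$ in the ideal experiment is at least $c_1KT\gamma/(4L)$.

If $Z=1$, the real and ideal experiments are the same. Otherwise, couple them episode by episode. Total losses lie in $[0,KT]$, so the expected regret changes by at most $2K\gamma\sqrt{N_2}/T$. Since $L\sqrt{N_2}\le T$, this is at most half of the preceding bound for $K\ge K_0$. Hence
$$\mathcal R(K,T)\ge cKL^{-2SA-3}\min\{T,\sqrt{NT}\},\qquad N\ge cK^{d/2}L^{SA(S-2)/2}.$$

Taking $Z=1$ proves (a). In (b), we have $N\le T$ and $c\lambda\le L\le\lambda$. The exponent of $L$ is
$$\frac{SA(S-2)}4-2SA-3\ \ge\ \frac d4-3SA,$$
because $SA\ge4$. This proves (b). ∎

### B.5 Proof of Corollary 5.4

Add a decision state and two absorbing states, good and bad. The good state has loss $0$, the bad state has loss $1$, and all others have loss $1/2$.

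Draw the kernel $P$ and the sign $\sigma$ as before. From an original state, move to the decision state with probability $1/K$, and otherwise follow $P$. At the decision state, action $a$ leads to the good state if $\sigma\chi(a)=1$, and to the bad state otherwise.

An episode of this MDP can be simulated from an episode $(\tau,\sigma)$ of the old one. Run the policy as if it never leaves the original states. Draw the geometric time $k$ of entering the decision state independently, and cut $\tau$ before step $k$. Then draw the action $a$ at the decision state and use $\sigma$ to finish the episode.

The total loss is $(K-\sigma\chi(a)(K-1-k)_+)/2$. Thus Lemma B.2 applies with $g(\tau)=\mathbb E[\chi(a)(K-1-k)_+\mid\tau]$.

Let the comparator act uniformly, except that at the decision state it uses the sign of $\operatorname{Re}\nu_b(h^{k_0})$ when $k>k_0$. Each value $1\le k<K$ has probability at least $1/(3K)$, and $K-k_0\ge K/(2L)\ge4$. The factor $K-k_0$ in (10) is therefore replaced by
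$$\mathbb E\big[(K-1-k)_+\mathbb I\{k>k_0\}\big]\ge\frac1{3K}\binom{K-1-k_0}2\ge\frac{cK}{L^2}.$$

Repeat Section B.4 with $L^{-2SA-4}$ in the definition of $\gamma$. The final exponent of $L$ is $SA(S-2)/4-2SA-6\ge d/4-4SA$. ∎

## C Proof of Lemmas

**Proof of Lemma 3.1.** Run $\pi$, reading outcomes from $\omega$. The sum in (a) is the probability of finishing without needing an entry beyond the end of a list.

For (b), row sums equal one, so $\nu(\tau)=\sum_{\omega\succ\tau}\nu(\omega)$ whenever $m(\tau)\le m$. Apply the triangle inequality and (a).

For (c), sum out the actions and next states from last to first. Each row has norm at least one, so the exponent $K-1$ may be raised to $K$. ∎

**Proof of Lemma 3.2.** Let the *type* of a trajectory consist of its counts and its last row. Both $Y$ and $P^\tau$ are functions of the type. For a type $o$, let $W_\pi(o)$ be the sum of $\Pi_\pi(\tau)$ over trajectories of type $o$, and write $P^o$ for their common value of $P^\tau$.

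Run exponential weights with the nonnegative, unbiased estimate
$$\widehat y_t(\pi)=\frac{Y_tW_\pi(o_t)}{\sum_{\pi'}w_t(\pi')W_{\pi'}(o_t)}.$$
Then $\mathbb E\langle w_t,\widehat y_t^{\,2}\rangle\le\sum_oP_t^o\max_\pi W_\pi(o)$.

Suppose $o$ has visit counts $m$. By Lemma 3.1(a), $W_\pi(o)$ is at most the number of $\omega\in\Omega_m$ with the counts of $o$. For fixed $m$ and a fixed last row, the sum is thus at most $\sum_\omega P_t^\omega=1$. There are at most $SA\,K^{SA}$ such pairs. Optimize $\eta$ in (2). ∎

**Proof of Lemma 4.1.**

*Cells.* Give a row with $m_x(\tau)=0$ the label "empty". For any other row, let $\hat p$ be its empirical next-state distribution, and let $M$ be the least power of two with $M\ge m_x(\tau)$. Give the row the label $(M,z)$, where $z=\lfloor\sqrt{M\hat p}\rfloor$ coordinatewise. The cell of $\tau$ records all row labels and the last row of $\tau$.

Every label satisfies $\|z\|_2^2\le M<\|z+\mathbf 1\|_2^2$. For given $M$, each line parallel to $\mathbf 1$ therefore contains at most one label. Such a line is determined by $z-(\min_l z_l)\mathbf 1$, which has a zero coordinate. So there are at most $S(\sqrt M+1)^{S-1}$ labels with this $M$. Summing over powers of two $M<2K$, and multiplying over rows, gives $J\le CK^{d/2}$.

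*Likely cells.* Let $\mathcal J$ contain the cells in which every nonempty row satisfies
$$\big\|z-\sqrt{MP(\cdot\mid x)}\big\|_2\le\sqrt{2S\iota}+\sqrt S.$$
Then $|\mathcal J|\le C(\iota\cdot\iota^{S/2})^{SA}\le C\iota^{S^2A}$.

If row $x$ ends with counts $m\hat p$, then the first $m$ entries of its list have these counts. Put $p=P(\cdot\mid x)$. By the method of types, this event has probability at most
$$\exp\big(-m\,\mathrm{KL}(\hat p\|p)\big)\le\exp\big(-\tfrac M2\|\sqrt{\hat p}-\sqrt p\|_2^2\big).$$
If the label violates the condition above, this is at most $\exp(-S\iota)$. A union bound over $SA$ rows and $K^S$ count vectors proves (i).

*Likelihood ratios.* For a distribution $p$, let $p'=(1-\epsilon/K)p+\epsilon/(KS)$. Its entries are at least $\exp(-\iota)$, and
$$M\|\sqrt{p'}-\sqrt p\|_2^2\le M\|p'-p\|_1\le1.$$
Smoothing every row of $P$ in this way gives a kernel $P'$. It changes the trajectory law by at most $\epsilon$ in total variation. For each cell, fix one trajectory in it, and let $Q_j$ be its smoothed empirical kernel, taken uniform on empty rows.

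Let $j\in\mathcal J$, and let $\tau$ lie in cell $j$. For a nonempty row, let $q$ be the corresponding row of either $P'$ or $Q_j$. The triangle inequality gives $M\|\sqrt{\hat p}-\sqrt q\|_2^2\le C\iota$.

The function $y\log y-y+1$ is at most $9(\sqrt y-1)^2$ for $0\le y\le4$. For $y>4$ it is at most $4(\sqrt y-1)^2\log y$. Since $\iota\ge3$,
$$\mathrm{KL}(\hat p\|q)\le4\iota\|\sqrt{\hat p}-\sqrt q\|_2^2.$$
Hence the log-likelihood ratio
$$\Lambda(\tau)=\log\frac{(P')^\tau}{Q_j^\tau}=\sum_xm_x(\tau)\big(\mathrm{KL}(\hat p_x\|Q_{j,x})-\mathrm{KL}(\hat p_x\|P'_x)\big)$$
satisfies $|\Lambda|\le B$ on the cell, where $B=C\iota^2\ge\iota$.

*Features.* Put $D=\lceil8B\rceil$. On the cell,
$$\Big|\exp(\Lambda)-\sum_{i<D}\frac{\Lambda^i}{i!}\Big|\le\frac{\exp(B)\,B^D}{D!}\le\exp(B-D)\le\epsilon.$$
Therefore $y_j(\pi)$ is within $2\epsilon$ of
$$\mathbb E_{Q_j,\pi}\Big[\mathbb I\{j(\tau)=j\}\,Y\sum_{i<D}\Lambda^i/i!\Big].$$

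On the cell, both $Y$ and $\Lambda$ are affine functions of $v(\tau)/K\in[0,1]^{S^2A}$. Their coefficient vectors have $\ell_1$ norm at most $KS^2A\iota$. Let $\phi_j(\pi)$ list the moments
$$\mathbb E_{Q_j,\pi}\big[\mathbb I\{j(\tau)=j\}(v(\tau)/K)^\alpha\big],\qquad|\alpha|\le D,$$
and let $\vartheta_j$ list the coefficients of $Y\sum_{i<D}\Lambda^i/i!$. This proves (ii), with $r\le(D+1)^{S^2A}$ and $\Theta=3(KS^2A\iota)^D$. ∎

**Proof of Lemma B.1.** If $Z=1$, then $p_{Q,z}=Q$, and a point mass works. Assume $Z\ge2$, so that $K\delta^2\le(\log T)/(320S)^2$.

Let $q$, $p$ and $P_\zeta$ be corresponding rows of $Q$, $p_{Q,z}$ and $P_{Q,z,\zeta}$. By (5), and because the rows sum to one,
$$\sum_l\frac{|p_l-q_l|^2}{q_l}=\rho^2-1\le2\delta^2.$$
Cauchy–Schwarz then gives
$$\sum_l\frac{|P_{\zeta,l}-q_l|^2}{q_l}\le2(1+|\zeta|^2)\delta^2.$$

For real $|\zeta|\le80$, it follows that $|P_{\zeta,l}-q_l|\le160\delta\le1/(2S)$. So the entries are nonnegative. For complex $|\zeta|\le160$,
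$$\|P_\zeta\|_1^2\le\sum_l\frac{|P_{\zeta,l}|^2}{q_l}\le1+2(1+160^2)\delta^2,$$
and hence $\|P_\zeta\|_1^K\le T$.

By Lemma 3.1(c), the vector-valued polynomial $F(\zeta)=(\Pi_\pi(\tau)P_{Q,z,\zeta}^\tau)_\tau$ satisfies $\|F(\zeta)\|_1\le T$ for $|\zeta|\le160$. Put $D=\lfloor10\log T\rfloor$. By Cauchy's estimates, $F$ is within $T2^{-D}$ of its degree-$D$ Taylor polynomial for $|\zeta|\le80$.

Bernstein's growth inequality states that a polynomial $f$ of degree at most $D$ satisfies, for $y\ge0$,
$$|f(\mathrm iy)|\le\big(y+\sqrt{1+y^2}\big)^D\max_{[-1,1]}|f|\le\exp(Dy)\max_{[-1,1]}|f|.$$
After rescaling, evaluation at $\mathrm i$ is a linear functional on these polynomials of norm at most $\exp(D/80)\le T^{1/8}$, for the supremum norm on $[-80,80]$.

By the Hahn–Banach and Riesz theorems, this functional is integration against a complex measure $\mu$ with $\|\mu\|\le T^{1/8}$. The constant polynomial shows that $\|\mu\|\ge1$. Finally,
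$$\Big\|\int F\,d\mu-F(\mathrm i)\Big\|_1\le(1+T^{1/8})\,T\,2^{-D}\le T^{-3}.\qquad∎$$
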